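# Smooth Covariate Shift in Place of Overlap for Continuous Treatments

Claude

*Autonomous unpublished manuscript*

## A Expanded Related Work

### A.1 Causal inference for continuous treatments without overlap

The average dose-response function (ADRF) is usually identified under *overlap*, which requires that every unit could receive every dose. In their analysis of the algorithm ADMIT, Wang et al. [1] introduce another restriction on treatment selection, which we call *smooth shift*. It says that the covariate distribution $p_t$ of the units receiving dose $t$ is Lipschitz in $t$ for an integral probability metric (IPM). They use it to discretize a maximum over doses. We ask whether it can replace overlap. For additive outcome models it can, provided the test functions of the IPM are rough enough. We find the threshold, the optimal error bounds and the minimax rate.

Existing responses to a failure of overlap include partial identification [2, 3] and incremental effects, which need only a local form of overlap [4]. The closest work is by Zhang, Chen and Giessing [5]. They identify the ADRF in additive and related models by integrating a derivative estimated on the joint support. They require a joint density of the dose $T$ and the covariates $X$, and $\operatorname{Var}(T\mid X)>0$. We require neither, and our models include designs in which $T$ is a function of $X$ (Section C.2).

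### A.2 Connection between overlap and spectral gaps

Dong and Ma [6] control the extrapolation error of additive models by an inverse spectral gap, for discrete or Gaussian features. Results on estimating one additive component, such as [7], similarly assume that the maximal correlation between the two groups of variables is below one. The squared maximal correlation is one minus the spectral gap of a two-block Gibbs sampler [8].

If $p_t$ is $\alpha$-Lipschitz in total variation and $\alpha\ge1$, the standard conductance argument [9, 10] gives a gap of order $\alpha^{-2}$; see also [11] for transfers of Poincaré inequalities to Markov chains. In this case our bound adds the sharp leading constant. For the weaker IPMs studied below, the gap can be zero, so these results give no control.

### A.3 Theoretical connection between ADMIT and our bounds

The bound in [1] adds $\max_s\mathrm{IPM}(p_s,p_t^w)$ to a re-weighted loss. Whatever the weights, this term is at least half the diameter of the curve $s\mapsto p_s$. Our bounds use no weights and vanish with the excess factual loss $\varepsilon^2$. Let the test functions be $\gamma$-Hölder, so that $\gamma=0$ gives total variation and $\gamma=1$ gives the Wasserstein distance.

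- **Threshold.** For additive models, smooth shift identifies the ADRF exactly when $\gamma<1$. The worst-case ADRF error is of order $\varepsilon+\alpha\varepsilon^{1-\gamma}$ (Theorem 1).
- **Heterogeneous effects.** Without additivity, it still identifies the marginal effect at the received dose, with optimal exponent $2(1-\gamma)/(3-\gamma)$ (Theorem 2).
- **Kernels.** For the Laplace kernel on $\mathbb R^d$ and linear confounding, the error is polynomial in $\varepsilon$ for $d=1$ and logarithmic for $d=2$. Identification fails for $d\ge3$. With the Gaussian kernel used in ADMIT, it fails for every $d$ (Theorem 3).
- **Minimax rate.** For Lipschitz additive models the minimax squared error is of exact order $n^{-2/3}+n^{-(1-\gamma)}+n^{-4(1-\gamma)/(d+2)}$ (Theorem 4).

The main device is to track the expected median of three units as the dose changes. The Sobolev threshold $3/2$ in Theorem 3 is familiar from the theory of truncation operators [12]. Theorem 4 borrows the comparison of close pairs from [13] and correlated sign perturbations from [14].

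## B Proofs

Let $X$ take values in a Polish metric space $\mathcal X$. We take $T$ uniform on $[0,1]$, which is a choice of scale when its distribution is known and continuous. Write $pg=\int g\,dp$, and let $\|\cdot\|$ be the norm of $L^2[0,1]$.

Let $\mu(t,x)$ be the mean potential outcome. We assume no unmeasured confounding, so that $\mathbb E[Y\mid T,X]=\mu(T,X)$. The ADRF is $\theta(t)=\mathbb E\mu(t,X)$. For a hypothesis $f$ with error $e=f-\mu$, define

$$\mathrm{EMSE}=\int_0^1\big(\mathbb E\,e(t,X)\big)^2dt,\qquad \varepsilon^2=\mathbb E\,e(T,X)^2<\infty .$$

The first is the squared error of the estimated ADRF. The second is the excess squared loss on the observed distribution.

**Assumption 1** (smooth shift [1]). *For a class $\mathcal G$ and a constant $\alpha>0$,*

$$\sup_{g\in\mathcal G}|p_sg-p_tg|\le\alpha|s-t|\qquad\text{for all }s,t\in[0,1].$$

For $\gamma\in[0,1]$, put $[g]_\gamma=\sup_{x\ne x'}|g(x)-g(x')|/\mathrm{dist}(x,x')^\gamma$. Let $\mathcal G_\gamma$ consist of the bounded measurable functions with $[g]_\gamma\le1$. If $g$ is $L$-Lipschitz and its oscillation is at most $\delta$, then

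$$[g]_\gamma\le L^\gamma\delta^{1-\gamma}.\tag{1}$$

For $\gamma=0$ no Lipschitz condition is needed, here or in Theorem 1, and we read $L^0=1$. Let $\operatorname{clip}(u;y,z)$ be the point of $[y,z]$ nearest to $u$.

**Lemma 1.** *Let $e(t,x)=a(t)+r(t,x)$, where $r$ is bounded and $\eta$-Lipschitz in $t$. Suppose that for some $\beta\in(0,1]$ and $\Lambda\ge0$,*

$$\big|(p_s-p_{s'})\operatorname{clip}(r(t,\cdot);y,z)\big|\le\Lambda|s-s'|(z-y)^\beta\tag{2}$$

*for all $s,s',t$ and $y<z$. Then $a=u-M$, where $M$ is Lipschitz and*

$$\|u\|\le\sqrt{6/5}\,\varepsilon,\qquad \|M'\|\le\eta+\sqrt{12}\,\Lambda\varepsilon^\beta .$$

*Proof.* Let $q_{s,t}$ be the law of $r(t,X)$ when $X\sim p_s$. Let $M(t)$ be the expected median of three independent draws from $q_{t,t}$.

The median is 1-Lipschitz for the maximum norm. Replacing all three draws from $q_{s,s}$ by draws from $q_{s,t}$ therefore changes the expectation by at most $\eta|s-t|$. Next replace $q_{s,t}$ by $q_{t,t}$, one draw at a time. Since

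$$\operatorname{med}(z,z_1,z_2)=\operatorname{clip}(z;z_1\wedge z_2,z_1\vee z_2),$$

each replacement costs at most $\Lambda|s-t|\,\mathbb E|Z_1-Z_2|^\beta$ by (2). Here $Z_1,Z_2$ are independent, each with law $q_{s,t}$ or $q_{t,t}$. In particular $M$ is Lipschitz.

By (2), the integrals of the distribution function of $q_{s,t}$ over intervals converge as $s\to t$. Hence $q_{s,t}\to q_{t,t}$ weakly. Jensen's inequality now gives, for almost every $t$,

$$|M'(t)|\le\eta+3\Lambda\big(\mathbb E|Z_1-Z_2|\big)^\beta,\qquad Z_1,Z_2\sim q_{t,t}.$$

Let $F^{-1}$ be the quantile function of $q_{t,t}$ and $\sigma_t^2$ its variance. Then

$$\mathbb E|Z_1-Z_2|=\int_0^1(4v-2)F^{-1}(v)\,dv,\qquad M(t)-p_tr(t,\cdot)=\int_0^1\big(6v(1-v)-1\big)F^{-1}(v)\,dv.$$

Both weight functions have integral zero, and their norms are $2/\sqrt3$ and $1/\sqrt5$. By the Cauchy–Schwarz inequality, with $u=a+M$,

$$|M'(t)|\le\eta+\sqrt{12}\,\Lambda\sigma_t^\beta,\qquad |u(t)|\le|p_te(t,\cdot)|+\sigma_t/\sqrt5 .$$

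The result follows from $\varepsilon^2=\int\big((p_te(t,\cdot))^2+\sigma_t^2\big)dt$. □

**Theorem 1.** *Let Assumption 1 hold for $\mathcal G_\gamma$ with $\gamma<1$. Let $e(t,x)=a(t)+r(t,x)$, where $a$ is arbitrary and $r$ is bounded, $L$-Lipschitz in $x$ and $\eta$-Lipschitz in $t$. Then*

$$\sqrt{\mathrm{EMSE}}\le3\varepsilon+\frac{\sqrt{12}}{\pi}\,\alpha L^\gamma\varepsilon^{1-\gamma}+\eta .\tag{3}$$

*Proof.* By (1), Lemma 1 applies with $\beta=1-\gamma$ and $\Lambda=\alpha L^\gamma$. We have

$$\mathbb E\,e(t,X)=\mathbb E\,e(T,X)+\Big(a(t)-\int a\Big)+\mathbb E[r(t,X)-r(T,X)].\tag{4}$$

The first term is at most $\varepsilon$ in absolute value, and the last is at most $\eta/2$. The Poincaré inequality on $[0,1]$ gives $\|a-\int a\|\le\|u\|+\|M'\|/\pi$. Finally, $1+\sqrt{6/5}<3$ and $1/2+1/\pi<1$. □

If $f$ and $\mu$ are additive in $t$ and $x$, then $\eta=0$. Two additive regression functions with bounded Lipschitz covariate parts that agree on the observed distribution thus have the same ADRF almost everywhere.

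Section C.1 shows that this fails at $\gamma=1$. It also shows that the middle term of (3) is optimal up to a constant for every $\alpha$ and $\varepsilon$, and that $\sqrt{12}/\pi$ cannot be lowered at $\gamma=0$.

The term $\eta$ cannot be removed, since interactions away from the support are unobservable. The next theorem describes what remains identified under unrestricted interactions.

**Theorem 2.** *Let Assumption 1 hold for $\mathcal G_\gamma$ with $\gamma<1$ and $\alpha\ge1$. Suppose $e$ is 1-Lipschitz in $x$, $\partial_te$ is continuous and bounded by 1, and $\varepsilon\le1$. For every interval $I\subset[0,1]$ and every 1-Lipschitz $w:\mathcal X\to[0,1]$,*

$$\big|\mathbb E[1_I(T)\,w(X)\,\partial_te(T,X)]\big|\le11\,\big(\alpha\varepsilon^{1-\gamma}\big)^{2/(3-\gamma)}.\tag{5}$$

*In particular, $\varepsilon=0$ implies $\partial_te(T,X)=0$ almost surely.*

*Proof.* Fix $\lambda\in(0,1]$. Take a $C^1$ function $\psi$ with $\psi(z)=z$ on $[-\lambda,\lambda]$, $0\le\psi'\le1$ and $|\psi|\le2\lambda$. Put $g_t=w\,\psi(e(t,\cdot))$. By (1),

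$$[g_t]_\gamma\le(4\lambda)^{1-\gamma}+2\lambda\le6\lambda^{1-\gamma}.$$

For a partition $t_0<\dots<t_m$ of the closure of $I$,

$$p_{t_m}g_{t_m}-p_{t_0}g_{t_0}=\sum_i(p_{t_{i+1}}-p_{t_i})g_{t_{i+1}}+\sum_i\int_{t_i}^{t_{i+1}}p_{t_i}\partial_tg_t\,dt .$$

The left side is at most $4\lambda$ in absolute value, and the first sum is at most $6\alpha\lambda^{1-\gamma}$. Since $t\mapsto p_t$ is weakly continuous, the second sum tends to $\int_Ip_t\partial_tg_t\,dt$ as the mesh tends to zero.

Moreover, $|\partial_tg_t-w\,\partial_te|\le1\{|e|>\lambda\}$. The left side of (5) is therefore at most $10\alpha\lambda^{1-\gamma}+\varepsilon^2/\lambda^2$. Take $\lambda=(\varepsilon^2/\alpha)^{1/(3-\gamma)}$, or let $\lambda\to0$ if $\varepsilon=0$. The last claim holds because the functions $1_Iw$ determine finite signed measures. □

We turn to the maximum mean discrepancy. For $\nu>d/2$, the Sobolev space $H^\nu(\mathbb R^d)$ is, up to equivalent norms, the reproducing kernel Hilbert space of a Matérn kernel. The Laplace kernel $e^{-|x-x'|}$ corresponds to $\nu=(d+1)/2$.

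**Theorem 3.** *Fix $\alpha$, $d$ and $\nu>d/2$, and let $\mathcal G$ be the unit ball of $H^\nu(\mathbb R^d)$. Consider all designs with $|X|\le1$ satisfying Assumption 1, and all errors $e=a(t)+v^\top x$ with $|v|\le1$ and $\mathbb E\,e(T,X)^2\le\varepsilon^2$. As $\varepsilon\to0$,*

$$\sup\sqrt{\mathrm{EMSE}}\asymp\begin{cases}\varepsilon^{3/2-\nu},&\nu<3/2,\\ (\log(1/\varepsilon))^{-1/2},&\nu=3/2,\\ 1,&\nu>3/2.\end{cases}$$

*In the last case, and for the Gaussian kernel, the supremum is positive even at $\varepsilon=0$.*

*Proof.* Rotate so that $v^\top x=|v|x_1$, and let $m(t)=\mathbb E[X_1\mid T=t]$. By (4),

$$\sqrt{\mathrm{EMSE}}\le2\varepsilon+|v|\,\Big\|m-\int m\Big\|.\tag{6}$$

This gives the upper bound for $\nu>3/2$. In the other cases we use the following fact. Multiplying $g(x_1)$ by a fixed smooth cutoff in the remaining coordinates gives a function whose $H^\nu(\mathbb R^d)$ norm is $\lesssim\|g\|_{H^\nu(\mathbb R)}$.

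*Upper bound for $\nu<3/2$.* Let $-1\le y<z\le1$ and $\delta=z-y$. On $[-1,1]$, the function $\operatorname{clip}(\cdot;y,z)$ differs by a constant from

$$g(u)=\operatorname{clip}(u;y,z)-\operatorname{clip}(u-3;y,z).$$

We have $|\hat g(\xi)|\lesssim\min(1,|\xi|^{-1})\min(\delta,|\xi|^{-1})$. Since $1/2<\nu<3/2$, integration gives $\|g\|_{H^\nu}\lesssim\delta^{3/2-\nu}$. Rescaling by $|v|\le1$ proves (2) with $\beta=3/2-\nu$ and $\Lambda\lesssim\alpha$. Now apply Lemma 1 and (4).

*Upper bound for $\nu=3/2$.* By (6) we may assume $|v|\ge\sqrt\varepsilon$. Then $\sigma_t^2=\operatorname{Var}(X_1\mid T=t)$ satisfies $\|\sigma\|\le\sqrt\varepsilon$. Put

$$\lambda=\varepsilon^{1/4},\quad \kappa=(\log(1/\lambda))^{-1/2},\quad \varphi(u)=\min\{1,\kappa^2\log_+(1/|u|)\},\quad \psi(u)=\kappa u+\int_0^u\varphi .$$

The radial extension of $\varphi$ to $\mathbb R^2$ has $H^1$ norm $O(\kappa)$. The trace theorem gives $\|\varphi\|_{H^{1/2}(\mathbb R)}\lesssim\kappa$. Hence, uniformly in $|c|\le1$, the function $\psi(x_1-c)$ agrees on the unit ball with a function of $H^{3/2}$ norm $O(\kappa)$.

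It follows that $\Psi(t,c)=p_t\psi(x_1-c)$ is $O(\kappa)$-Lipschitz in $t$. Also $-\partial_c\Psi=\kappa+p_t\varphi(x_1-c)$. The unique root $M(t)\in[-1,1]$ of $\Psi(t,\cdot)$ is therefore Lipschitz, and

$$|M'(t)|\lesssim\frac{\kappa}{\kappa+p_t\varphi(x_1-M(t))},\qquad |M(t)-m(t)|\le\frac{|\Psi(t,m(t))|}{\kappa}\le\frac{2\sigma_t}{\kappa}.$$

If $\sigma_t\le\kappa\lambda/4$, Chebyshev's inequality gives $p_t(|x_1-M(t)|\le\lambda)\ge3/4$, so $|M'(t)|\lesssim\kappa$. The remaining doses have measure at most $16\sqrt\varepsilon/\kappa^2$, and $|M'|\lesssim1$ on them. Thus $\|M'\|+\|M-m\|\lesssim\kappa$, and (6) gives the bound.

*Lower bounds.* Let $X=(\Delta T+\varepsilon V,X')$ with $0<\Delta\le1/4$. Here $V\in\mathbb R$ and $X'\in\mathbb R^{d-1}$ are independent of each other and of $T$, with smooth densities supported in the centered balls of radius $1/4$. The error $e=\Delta t-x_1$ is admissible and has $\mathrm{EMSE}=\Delta^2/12$.

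Let $\phi$ be the density of $V$. The squared $H^{-\nu}$ norm of $\partial_tp_t$ is at most a constant times

$$\Delta^2\int_{\mathbb R}\xi^2(1+\xi^2)^{-\nu}|\hat\phi(\varepsilon\xi)|^2d\xi .$$

In the three cases the integral is $O(\varepsilon^{2\nu-3})$, $O(\log(1/\varepsilon))$ and $O(1)$. So Assumption 1 holds when $\Delta$ is a small multiple of the claimed rate. For $\nu>3/2$ we may take $\varepsilon=0$. This also covers the Gaussian kernel, whose space embeds continuously in every $H^\nu$. □

### B.1 Minimax rate based on finite samples

Let $\mathcal P_\gamma$ be the set of distributions with the following properties:

- $X\in[0,1]^d$ has a marginal density between $1/2$ and $2$, and $|Y|\le1$.
- $\mu(t,x)=a(t)+b(x)$, where $a$ and $b$ are 1-Lipschitz.
- Assumption 1 holds for $\mathcal G_\gamma$.

We observe $n$ i.i.d. units. Implicit constants depend only on $\alpha$, $\gamma$ and $d$. Put

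$$h_*=\max\{n^{-1/2},\,n^{-2/(d+2)}\}.$$

A regression with $\varepsilon\asymp n^{-1/(d+2)}$ yields only $n^{-2(1-\gamma)/(d+2)}$ through Theorem 1. We do better by matching units at a different covariate scale for each dose frequency.

**The estimator.** For $j$ a power of two, let $\Pi_j$ be the $L^2$ projection onto step functions with $j$ equal bins. Put $D_j=\Pi_{2j}-\Pi_j$, which has rank $j$. Let $J$ be the largest power of two not exceeding $\min(n^{1/3},1/h_*)$, and $k$ the smallest power of two that is at least $h_*^{-3/2}$.

Keep the first $n'\sim\mathrm{Poisson}(n/2)$ units, and output zero if $n'>n$. This event has exponentially small probability, so we may analyze a Poisson sample. For each $j=1,2,4,\dots,J/2$, proceed as follows.

1. Set $h=h_j=1/\lceil h_*^{-1}j^{-2/5}\rceil$. Take the multilinear hat functions of the grid of mesh $h$, and split each into $\lceil nh^d\rceil$ equal parts. This gives a partition of unity $(\chi_c)$.
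2. Independently give each unit the label $C=c$ with probability $\chi_c(X)$. Whenever exactly two units share a label, pair them.
3. Among step functions $u$ with $k$ equal bins, let $\hat a_j$ minimize $\sum_{\rm pairs}\big(Y-Y'-u(T)+u(T')\big)^2$.

Finally, with $\bar Y$ the mean of all $n$ outcomes, set

$$\hat\theta=\operatorname{clip}\Big(\bar Y+\sum_jD_j\hat a_j;\,-2,2\Big).$$

The estimator uses neither $\alpha$ nor $\gamma$.

**Lemma 2** (Tropp [15]). *Let $S$ be a sum of independent positive semidefinite matrices of dimension at most $k$, each of norm at most $R$. If $\mathbb ES=NI$, then $\mathbb P(\lambda_{\min}(S)\le N/2)\le ke^{-N/(8R)}$.*

**Lemma 3.** *Let $\gamma<1$, $h=h_j$ and $A=h^{-\gamma}$. Uniformly over $\mathcal P_\gamma$, there is an event $E_j$ with $\mathbb P(E_j^c)\lesssim n^{-2}$ such that*

$$\mathbb E\big[\|D_j(\hat a_j-a)\|^2;E_j\big]\lesssim\Big(1+\frac Aj\Big)^2\Big(\frac{j}{\min(n,n^2h^d)}+\frac1{k^2}\Big)+\frac{A^2h^2}{j}.$$

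*Proof.* *Step 1: the distribution of pairs.* Each label has probability of order $\min(1/n,h^d)$. By Poisson splitting, labels produce pairs independently. Label $c$ does so with probability $\pi_c\asymp(n\mathbb P(C=c))^2$. The expected number of pairs is

$$N=\sum_c\pi_c\asymp\min(n,n^2h^d)\gtrsim h_*^{-2}.$$

Let $Q$ be the law obtained by choosing $c$ with probability $\pi_c/N$ and drawing two independent units given $C=c$. Then $\mathbb E\sum_{\rm pairs}F=N\mathbb E_QF$ for any bounded function $F$ of a pair. A single unit under $Q$ has density $w(C)\asymp1$ with respect to its original law. Writing $u_c=\mathbb E[u(T)\mid C=c]$, define

$$\|u\|_Q^2=\mathbb E_Q\big(u(T)-u(T')\big)^2=2\,\mathbb E\big[w(C)(u(T)-u_C)^2\big].$$

*Step 2: smooth shift of the labels.* If $|G|\le1$, then $\sum_cG(c)\chi_c$ is bounded by 1 and is $O(1/h)$-Lipschitz. By (1), the law of $C$ given $T=t$ is thus $O(A)$-Lipschitz in total variation.

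Apply Lemma 1 with $\beta=1$ to the error $u(t)-u_c$, for bounded $u$. It gives $u=u_1+u_2$ with $\|u_1\|\lesssim\|u\|_Q$ and $\|u_2'\|\lesssim A\|u\|_Q$. Consequently,

$$\|D_ju\|\lesssim(1+A/j)\|u\|_Q,\qquad \operatorname{osc}(u)^2\lesssim(k+A^2)\|u\|_Q^2\quad\text{if }u=\Pi_ku.\tag{7}$$

The first inequality uses the Poincaré inequality on each bin. The second uses $\|\Pi_ku_1\|_\infty\le\sqrt k\,\|u_1\|$.

*Step 3: stochastic error.* Choose a $\|\cdot\|_Q$-orthonormal basis of the step functions modulo constants. Let $z$ be the vector of differences of the basis functions at $T$ and $T'$. Then $\mathbb E_Qzz^\top=I$, and (7) gives $|z|^2\le R$ with $R\asymp k+A^2$.

Let $S=\sum_{\rm pairs}zz^\top$ and $E_j=\{S\succeq NI/2\}$. Since $R/N\lesssim h_*^{1/2}+h_*^{2-2\gamma}$ is polynomially small, Lemma 2 gives $\mathbb P(E_j^c)\lesssim n^{-2}$.

Let $a^*$ be the least squares solution under $Q$, and write

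$$Y-Y'=a^*(T)-a^*(T')+\zeta+\varrho,\qquad \zeta=Y-\mu(T,X)-Y'+\mu(T',X').$$

Then $\mathbb E_Q[z\varrho]=0$. Paired units satisfy $|X-X'|\lesssim h$, so comparison with $\Pi_ka$ gives $\mathbb E_Q\varrho^2\lesssim h^2$.

On $E_j$, the coordinates of $\hat a_j-a^*$ are $S^{-1}\sum z(\zeta+\varrho)$. Given all doses, covariates and labels, the $\zeta$ part is centered with covariance at most $4I/N$. By (7) and the rank of $D_j$, it contributes $O((1+A/j)^2j/N)$.

The sum $\sum z\varrho$ has total mean zero and independent terms across labels. Hence $\mathbb E|\sum z\varrho|^2\lesssim NRh^2$, and this part contributes $O((1+A/j)^2Rh^2/N)$. Our choices give $Rh^2\lesssim j$, so it obeys the same bound.

*Step 4: bias.* Modulo constants, $a^*=\Pi_ka+v_0+v$. Here $v_0$ is the least squares fit under $Q$ to the pair differences of $a-\Pi_ka$, and $v$ is the fit to $b(X)-b(X')$. Thus $\|v_0\|_Q\lesssim1/k$ and $\|v\|_Q\lesssim h$. Since $D_j\Pi_k=D_j$, by (7) it remains to prove

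$$\|D_jv\|^2\lesssim A^2h^2/j.\tag{8}$$

If $j\le K_0A$ for a fixed constant $K_0$, this also follows from (7). Suppose that $j>K_0A$.

For one of the $k$ bins $I$, let $v(I)$ be the value of $v$ there and $\mathbb E_I$ the expectation given $T\in I$. Put $b_c=\mathbb E[b(X)\mid C=c]$. The normal equations for $v$ read

$$\mathbb E_I\big[w(C)(v(I)-v_C)\big]=\mathbb E_IH(X),\qquad H(x)=\sum_cw(c)\chi_c(x)(b(x)-b_c).$$

The function $H$ has size $O(h)$ and is $O(1)$-Lipschitz. Hence $[H]_\gamma\lesssim Ah$.

Let $I,I'$ lie in the same bin of length $1/j$, and put $G(c)=w(c)(v(I)-v_c)$. Subtracting their normal equations gives

$$(v(I)-v(I'))\,\mathbb E_{I'}w(C)=(\mathbb E_{I'}-\mathbb E_I)G(C)+(\mathbb E_I-\mathbb E_{I'})H(X).$$

The two laws of $C$ are at total variation distance $O(A/j)$. For probability vectors $q,q'$ we have $|(q-q')G|^2\le\|q-q'\|_1\,(q+q')G^2$. With $s_I^2=\mathbb E_I(v(I)-v_C)^2$, we obtain

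$$|v(I)-v(I')|\lesssim\sqrt{A/j}\,\big(s_I+s_{I'}+|v(I)-v(I')|\big)+Ah/j .$$

For $K_0$ large enough, the term $|v(I)-v(I')|$ on the right can be absorbed on the left. The average of $s_I^2$ is $O(\|v\|_Q^2)=O(h^2)$. Squaring and averaging over $I,I'$ gives

$$\|v-\Pi_jv\|^2\lesssim Ah^2/j+A^2h^2/j^2,$$

which implies (8). □

**Lemma 4.** *For every $\gamma\in[0,1]$, every estimator has worst-case risk $\sup_{\mathcal P_\gamma}\mathbb E\|\hat\theta-\theta\|^2\gtrsim h_*^{2-2\gamma}$.*

*Proof.* For large constants $K_1,K_2$, put

$$h=1/\lceil K_1/h_*\rceil,\qquad m=\lceil K_2h^{\gamma-1}\rceil,\qquad \ell=mh.$$

Let $\langle u\rangle$ be the distance from $u$ to $2\mathbb Z$.

*A base design.* Independently of $T$ and of each other, draw a fair sign $S$, a uniform $I\in\{0,\dots,m-1\}$ and a uniform $U\in[-1,1]$. Set

$$W=ST+2I+\ell U,\qquad X_1=\langle W/m\rangle .$$

Let the other coordinates of $X$ be independent and uniform. Call this design $P^0$.

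Modulo $2m$, the variable $W$ is uniform and independent of $U$. Also $T=\langle W-\ell U\rangle$, and $mX_1\equiv\pm W$ modulo $2m$. It follows that $X$ is uniform and that

$$\bar t(x):=\mathbb E[T\mid X=x]=\mathbb E\langle mx_1-\ell U\rangle$$

is $m$-Lipschitz, with $|T-\bar t(X)|\le2\ell$.

Differentiating the integral over $U$ shows that $p^0_t$ is $(2h)^\gamma/(2\ell)$-Lipschitz for $\mathcal G_\gamma$. It is also $1/(2\ell)$-Lipschitz in total variation. Put

$$g(t,x)=\operatorname{clip}\big((t-\bar t(x))/(2\ell);-1,1\big).$$

The clipping is inactive $P^0$-almost surely.

*A random perturbation.* Suppose $d\ge2$. Let $\phi(u)=\cos(\pi u/2)1\{|u|\le1\}$. For nodes $hi$ of the grid of mesh $h$, take independent fair signs $\omega_i,\omega_i'$ and define

$$\xi(x)=\sum_i\prod_{l=1}^d\phi(x_l/h-i_l)\,\Big[\omega_i\cos\tfrac{3\pi}2(x_2/h-i_2)+\omega_i'\sin\tfrac{3\pi}2(x_2/h-i_2)\Big].$$

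The second coordinate is treated periodically. The field $\xi$ is uniformly bounded and $O(1/h)$-Lipschitz. Averaging over the signs gives $\mathbb E_\omega\xi(x)=0$ and $\mathbb E_\omega\xi(x)^2=1$.

Each summand has integral zero in $x_2$. It is supported on an $x_2$-interval of length $2h$, unless it wraps around the boundary. On any line in the $x_2$ direction, the wrapped summands have total $L^1$ norm $O(h)$. Therefore

$$\Big|\int_0^1\xi G\,dx_2\Big|\lesssim h^\gamma+h\lesssim h^\gamma\qquad\text{for }G\in\mathcal G_\gamma.\tag{9}$$

For $d=1$, set $\xi=0$.

For a small constant $c_1>0$, define $dP^\omega=(1-c_1\xi g)\,dP^0$. Both marginals stay uniform, since $\mathbb E_{P^0}[g\mid X]=0$ and $\int\xi\,dx_2=0$.

The function $g$ depends on $x$ only through $x_1$ and is $1/(2\ell)$-Lipschitz in $t$. By (9) and the two Lipschitz bounds on $p_t^0$, the curve $p_t^\omega$ is Lipschitz for $\mathcal G_\gamma$ with constant $O(h^\gamma/\ell)=O(1/K_2)$. Choose $K_2$ so that Assumption 1 holds.

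*Two mixtures.* Use the design $P^\omega$ with outcomes $Y\in\{-1,1\}$. Under the null hypothesis, $\mu=0$. Under the alternative,

$$\mu(t,x)=c_2\Big[\frac{c_1(t-\bar t(x))}{2m}+h\xi(x)\Big].$$

This equals $c_2h(c_1g+\xi)$ on the support. For small $c_2>0$, all these distributions belong to $\mathcal P_\gamma$. The two ADRFs are $0$ and $c_1c_2(t-1/2)/(2m)$, whatever the signs. Their distance is of order $h^{1-\gamma}$.

For $d=1$, the Kullback–Leibler divergence between the two samples is $O(nh^2)$.

For $d\ge2$, condition on $X^{(1)},\dots,X^{(n)}$, which are uniform and independent of the signs. Join two units if their covariates lie in the support of a common summand of $\xi$. Under either mixture, the connected components are independent, because they involve disjoint sets of signs.

An isolated unit has the same law under both mixtures, since

$$\mathbb E_\omega\big[(1-c_1\xi g)(c_1g+\xi)\big]=0 .$$

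By joint convexity, any other component contributes $O(h^2)$ per unit to the divergence. A given unit is non-isolated with probability $O(nh^d)$. The total divergence is thus $O(n^2h^{d+2})$.

In both cases it is at most $1/8$ for large $K_1$. Pinsker's inequality and Le Cam's two-hypothesis argument [16] finish the proof. □

**Theorem 4.** *For every $\gamma\in[0,1]$, $\alpha>0$ and $d\ge1$,*

$$\inf_{\hat\theta}\sup_{\mathcal P_\gamma}\mathbb E\|\hat\theta-\theta\|^2\asymp n^{-2/3}+n^{-(1-\gamma)}+n^{-4(1-\gamma)/(d+2)},$$

*and the estimator above attains this rate.*

*Proof.* The right side is of order $n^{-2/3}+h_*^{2-2\gamma}$. Lemma 4 gives the second term as a lower bound. The first is the classical lower bound for Lipschitz regression [16], obtained with $b=0$ and $X$ independent of $T$.

For the upper bound, note that $\theta=\mathbb EY+a-\int a$ and $|\theta|\le2$. Clipping therefore settles $\gamma=1$. For $\gamma<1$, it makes the events $E_j^c$ negligible.

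Put $A_*=h_*^{-\gamma}$. For every $d$,

$$\frac1{\min(n,n^2h_j^d)}\lesssim\frac1n+h_*^2j^{-6/5}.$$

Indeed, the minimum is of order $n$ when $d\le2$, and $n^2h_j^d\asymp h_*^{-2}j^{2d/5}$ when $d\ge3$. By orthogonality and Lemma 3,

$$\mathbb E\|\hat\theta-\theta\|^2\lesssim\frac1n+\frac1{J^2}+\sum_j\Big[\Big(1+\frac{A_*^2}{j^2}\Big)\Big(\frac jn+\frac{h_*^2}{j^{1/5}}+h_*^3\Big)+\frac{A_*^2h_*^2}{j^{1/5}}\Big].$$

The sum runs over powers of two below $J$. Since $1/n\le h_*^2$ and $h_*\log J\lesssim1$, the total is

$$O\big(J^{-2}+J/n+A_*^2h_*^2\big)=O\big(n^{-2/3}+h_*^{2-2\gamma}\big).\qquad\square$$

The rate $n^{-2/3}$ of a randomized experiment is therefore attainable without overlap exactly when $\gamma\le\min\{1/3,(4-d)/6\}$.

## C Details of the Examples

### C.1 Sharpness of the bounds

Let $X=\Delta(T+hU)$, with $U$ uniform on $[-1/2,1/2]$ and independent of $T$. For almost every $t$,

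$$\frac d{dt}p_tg=\frac{g(\Delta(t+h/2))-g(\Delta(t-h/2))}{h}.$$

So Assumption 1 holds for $\mathcal G_\gamma$ with $\alpha=\Delta^\gamma h^{\gamma-1}$.

**The exponent in Theorem 1.** Take $e=\Delta t-x$, so that $L=1$ and $\eta=0$. Then $\varepsilon=\Delta h/\sqrt{12}$ and

$$\sqrt{\mathrm{EMSE}}=\Delta/\sqrt{12}=12^{-\gamma/2}\alpha\varepsilon^{1-\gamma}.$$

For $\gamma<1$, every pair $\alpha,\varepsilon>0$ arises in this way. For $\gamma=1$, the design $X=\alpha T$ has $\varepsilon=0$ and $\mathrm{EMSE}=\alpha^2/12$, so identification fails.

**The constant in Theorem 1.** Take $\gamma=0$, $\Delta=1$, $h=1/\alpha$ and $e=\cos\pi t-\cos\pi x$. Then $\mathrm{EMSE}=1/2$, while $\varepsilon^2\sim\pi^2/(24\alpha^2)$ as $\alpha\to\infty$. Hence $\sqrt{\mathrm{EMSE}}/(\alpha\varepsilon)\to\sqrt{12}/\pi$. We do not claim that this constant is optimal for $\gamma>0$.

**The interaction term.** Take $\Delta=1$, $h=1/2$ and $e=\eta(|t-x|-1/4)_+$. Then $\varepsilon=0$ and $\sqrt{\mathrm{EMSE}}\asymp\eta$.

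**The exponent in Theorem 2.** Let $h\le1$ be small enough that $\kappa=\alpha h^{1-\gamma}\le1$. Independently of $T$, set $X=T+hU$ with probability $\kappa$ and $X=-3$ otherwise. Assumption 1 holds with constant $\alpha$.

Let $e=(t-x)\chi(x)/4$, where $\chi$ is the trapezoid equal to 1 on $[-1,2]$ and to 0 outside $[-2,3]$. Then $\varepsilon\asymp h\sqrt\kappa$, and

$$\mathbb E\,\partial_te(T,X)=\kappa/4\asymp(\alpha\varepsilon^{1-\gamma})^{2/(3-\gamma)}.$$

### C.2 A deterministic dosing rule with smooth shift

Fix $\gamma>0$ and $\alpha>0$. The following construction is in the spirit of Horstein's feedback scheme [17]. Let $B_1,\dots,B_{i_0}$ be fair bits independent of $T$. For $i>i_0$, put $m_i=\mathbb E[T\mid B_1,\dots,B_{i-1}]$ and draw $B_i$ with

$$\mathbb P(B_i=1\mid T,B_1,\dots,B_{i-1})=\tfrac12+\tfrac12(T-m_i).$$

Marginally the bits are independent and fair, so $X=\sum_iB_i2^{-i}$ is uniform. By the strong law for bounded martingale differences, the averages of $2B_i-1+m_i$ converge almost surely to $T$. Thus $T$ is a function of $X$.

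Couple the bits under two doses $s$ and $t$. They first differ at position $i>i_0$ with probability at most $|s-t|/2$, and then the two covariates differ by at most $2^{1-i}$. Hence

$$\sup_{g\in\mathcal G_\gamma}|p_sg-p_tg|\le\frac{|s-t|}2\sum_{i>i_0}2^{-\gamma(i-1)}\le\alpha|s-t|$$

for large $i_0$. This design has $\operatorname{Var}(T\mid X)=0$, no joint density and maximal correlation one. Theorem 4 nevertheless gives the rate $n^{-2/3}$ on it whenever $\gamma\le1/3$.
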